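# Ties, Tails and the Dirichlet Posterior in Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear regression in which the error distribution has a Dirichlet process prior centred at the normal. Hjort (1991) based a Bayesian bootstrap for this model on a formula that gives the coefficients their normal-theory posterior. That formula is correct for a location parameter but fails as soon as there is a covariate, because the exact posterior has atoms at the fits where residuals tie. We determine the large-sample behaviour of the exact posterior for any fixed number of covariates. For bounded error densities with monotone tails and finite variance we give a necessary and sufficient condition for Bayes and bootstrap to agree. The boundary lies at the tails of a normal law with twice the error variance.

Past this boundary the posterior has a random discrete limit, which for one covariate is a Pitman–Yor process. With logistic, Laplace or Student errors it collapses onto a single point, and credible intervals have limiting coverage zero. The error of that point has exact order $(\log n/n)^{1/2}$ in the first two cases, and $n^{3/(4\alpha)-1/2}$ for $\alpha>1$ degrees of freedom. The posterior is therefore inconsistent for $1<\alpha\le 3/2$, although least squares is consistent. Even with normal errors, the Bayes factor in favour of a useless covariate grows like $n^{3/2}$.

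## 1. Introduction and summary

Let
$$Y_i=\mu+x_i'\beta+\sigma\varepsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$
where $x_i\in\mathbb R^p$ and the $\varepsilon_i$ are i.i.d. from an unknown $F$. A Bayesian who has only partial faith in normality may take $F\sim\mathrm{Dir}(a\Phi)$, Ferguson's (1973) process with prior sample size $a$ and standard normal centre. Independently, we give $(\mu,\beta,\sigma)$ the reference prior $d\mu\,d\beta\,d\sigma/\sigma$; proper priors are treated in 7A. We ask whether a frequentist can trust the resulting posterior, and whether a bootstrap reproduces it.

For a single sample the Dirichlet posterior, the bootstrap and the delta method agree to first order (Lo, 1987; Hjort, 1991, Section 3). Hjort (1991, Section 7) carries this programme over to (1.1); see also Hjort (2003, Section 10.1). His starting point, equation (7.2) of the 1991 paper, is that distinct responses lead to the posterior density
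$$\text{const.}\ \sigma^{-1}\prod_{i=1}^n\sigma^{-1}\phi\{(y_i-\mu-x_i'\beta)/\sigma\}.\tag{1.2}$$
For $p=0$ this is true. Formulae of this kind underlie the inconsistent location estimates of Diaconis and Freedman (1986), but a normal centre leads to the sample mean and does no harm.

For $p\ge1$, (1.2) is false. Two errors coincide with prior probability $1/(a+1)$. When $x_i\ne x_j$ the data cannot rule this out, since it only requires $y_j-y_i=(x_j-x_i)'\beta$. Such a tie is in fact rewarded, because the common residual $u$ is charged to the normal density once instead of twice. About $n^{3/2}$ pairs can be tied by moving $\beta$ a distance $n^{-1/2}$, and their common residuals have density proportional to the square of the true error density. Everything depends on whether the rewards $1/\phi(u)$ average out.

We work throughout in the following frequentist framework.

**(F)** The $x_i$ are i.i.d. with mean zero, nonsingular covariance matrix $M$, and $|x_i|\le1$. The responses are $Y_i=\mu_0+x_i'\beta_0+\xi_i$, with i.i.d. errors $\xi_i$ independent of the covariates. The errors have mean zero and a bounded density $f$, monotone on $(-\infty,-t_0]$ and on $[t_0,\infty)$ for some $t_0$. The dimension $p\ge1$ is fixed, while $a>0$ may depend on $n$, with $a=o(n^2)$.

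Centring and scaling bounded covariates loses no generality, and discrete designs are allowed. Let $\hat\beta$ be the least squares estimator and $\sigma_0^2$ the error variance. When $\sigma_0<\infty$, put $w(u)=\exp\{u^2/(2\sigma_0^2)\}$ and
$$T(t)=\int_{|u|>t}f^2\,du,\qquad L(t)=\int_{|u|\le t}f^2w\,du,\qquad \kappa(t)=\frac{w(t)T(t)}{L(t)}.\tag{1.3}$$
We show that the posterior has the usual normal limit if and only if $\kappa(t)\to0$, and we find the limits on the other side.

| True errors | Posterior of $\beta$ | Distance from $\beta_0$ |
|---|---|---|
| $\kappa\to0$, e.g. normal or bounded | asymptotically normal, calibrated | $n^{-1/2}$ |
| normal tails with variance parameter above $2\sigma_0^2$ | random discrete limit | $n^{-1/2}$ |
| logistic, Laplace, extreme value | one atom | $(\log n/n)^{1/2}$ |
| Student, $\alpha>1$ degrees of freedom | one atom | $n^{3/(4\alpha)-1/2}$ |

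That ties complicate the likelihood is not a new observation. Christensen and Johnson (1988) and Johnson and Christensen (1989) met the difficulty in accelerated failure time models, and our elementary Theorem 1 is an explicit form of it. Petrone and Raftery (1997) discuss other effects of Dirichlet discreteness. We know of no earlier large-sample theory for the exact posterior in (1.1). The inconsistency found here needs neither the heavy-tailed centre of Diaconis and Freedman nor a hyperprior on $a$, as in Linero (2026). The passage from averaging to stable limits to a single dominant term is familiar from the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005). Poisson limits for close pairs go back to Silverman and Brown (1978).

Section 2 gives the exact posterior and Section 3 collects estimates for ties. Section 4 proves the criterion and applies it to the bootstrap and to Bayes factors. Section 5 derives the non-normal limits, which Section 6 makes explicit for $p=1$. Section 7 contains extensions and remarks.

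## 2. The exact posterior

*2A. Tie patterns.* Let $\tau$ be a partition of $\{1,\ldots,n\}$ into $n-k$ blocks. In each block, pair the smallest index $i$ with each other member $j$. These $k$ pairs are the *ties* of $\tau$. Let $D_\tau$ be the $k\times p$ matrix with rows $(x_j-x_i)'$, and $\Delta_\tau$ the vector of differences $y_j-y_i$. Call $\tau$ *admissible* if $D_\tau$ has rank $k$, so that $k\le p$. Call it a *matching* if it consists of $p$ pairs and otherwise of singletons.

For admissible $\tau$, let $\Lambda_\tau$ be $(p-k)$-dimensional Lebesgue measure on the flat $\{\beta:D_\tau\beta=\Delta_\tau\}$, divided by $\det(D_\tau D_\tau')^{1/2}$. For $k=p$ it is a point mass of size $1/|\det D_\tau|$. A linear change of variables gives
$$\iint g(\beta,\Delta_\tau)\,\Lambda_\tau(d\beta)\,d\Delta_\tau=\int g(\beta,D_\tau\beta)\,d\beta.\tag{2.1}$$
On the flat, the residuals $e_i=y_i-x_i'\beta$ have a common value $e_B$ in each block $B$. Let $S_\tau(\beta)$ be the sum of squared deviations of the $n-k$ numbers $e_B$ from their average. Put $b_\tau=\prod_B(|B|-1)!$ and $\omega_m=m^{-1/2}\pi^{-(m-1)/2}\Gamma((m-1)/2)$.

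**Theorem 1.** *Suppose $n\ge p+2$ and the vectors $(1,x_i')$ span $\mathbb R^{p+1}$. For Lebesgue-almost all $y$, the posterior of $(\mu,\beta,\sigma)$ is proper and proportional to*
$$\sum_{\tau\ \mathrm{admissible}}a^{-k}b_\tau\prod_{B\in\tau}\frac1\sigma\phi\Bigl(\frac{e_B-\mu}\sigma\Bigr)\,\Lambda_\tau(d\beta)\,d\mu\,\frac{d\sigma}\sigma.\tag{2.2}$$
*The posterior of $\beta$ is proportional to*
$$\sum_{\tau\ \mathrm{admissible}}a^{-k}b_\tau\,\omega_{n-k}\,S_\tau(\beta)^{-(n-k-1)/2}\,\Lambda_\tau(d\beta).\tag{2.3}$$

**Proof.** The errors show the pattern $\tau$ with probability $a^{n-k}b_\tau/\{a(a+1)\cdots(a+n-1)\}$, and the block values are then independent standard normal (Antoniak, 1974). If $\tau$ is not admissible, $\Delta_\tau=D_\tau\beta$ confines $y$ to a proper subspace. We discard these finitely many null sets.

If $\tau$ is admissible, use as coordinates for $y$ the first response in each block together with $\Delta_\tau$. The Jacobian is one. Given the parameters, these responses are independent normal and $\Delta_\tau=D_\tau\beta$. By (2.1), the joint measure of data and parameters on this pattern is $dy$ times the term shown in (2.2), up to a factor common to all $\tau$. Integrating out $\mu$ and $\sigma$ gives (2.3).

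For almost all $y$, the quadratic $S_\tau$ has a positive minimum on the flat. Its Hessian there is positive definite by the spanning assumption. Since $n-k-1>p-k$, each term is integrable. $\square$

Formula (1.2) is the single term $k=0$. For $p=1$ the other terms are atoms at the pairwise slopes $(y_j-y_i)/(x_j-x_i)$, and as $a\to0$ only these remain. Under (F) the responses have a density, so no result below depends on the version of the posterior.

*2B. A local form.* By equivariance we take $\mu_0=0$ and $\beta_0=0$ in all proofs. Write $h=\sqrt n\beta$ and $\hat h=\sqrt n\hat\beta$. A *configuration* is a pair $(\tau,h)$ with $\tau$ admissible and $D_\tau h=\sqrt n\Delta_\tau$. Its *levels* $u_1,\ldots,u_k$ are the common residuals of its $k$ ties.

Let $\nu=\sum_\tau\nu_\tau$ be the measure on configurations in which $\nu_\tau$ is $b_\tau(a/\sqrt n)^{p-k}$ times the analogue of $\Lambda_\tau$ for this flat. Let $S_0=ns_n^2$ be the residual sum of squares from least squares. By (2.3) and Stirling's formula, the posterior is proportional to $W\,d\nu$, where
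$$W=\{1+O(1/n)\}\,(2\pi s_n^2)^{(k-p)/2}\,(S_\tau/S_0)^{-(n-k-1)/2}.\tag{2.4}$$
Let $M_n$ be the sample covariance matrix of the $x_i$, write $|h|_M^2=h'Mh$, and let $\bar e=\bar\xi-\bar x'\beta$. Removing the $k$ duplicated residuals from the full sum of squares gives
$$S_\tau=S_0+|h-\hat h|_{M_n}^2-\sum_l(u_l-\bar e)^2-\frac1{n-k}\Bigl\{\sum_l(u_l-\bar e)\Bigr\}^2.\tag{2.5}$$

Given the covariates, (2.1) also yields, for nonnegative $g$ and $g_B$,
$$\mathrm E\int g(h)\prod_Bg_B(e_B)\,d\nu_\tau=b_\tau\Bigl(\frac a{\sqrt n}\Bigr)^{p-k}n^{-k/2}\int g(h)\prod_B\Bigl\{\int g_B(u)\prod_{i\in B}f\Bigl(u+\frac{x_i'h}{\sqrt n}\Bigr)du\Bigr\}dh.\tag{2.6}$$
The products run over blocks with at least two members. On summing over $\tau$, a block of size $m$ carries a factor of at most $n^m n^{-(m-1)/2}=n^{(m+1)/2}$. Each of the $p-k$ missing ties carries $a/\sqrt n=o(n^{3/2})$. In particular,
$$\mathrm E\,\nu(dh)\le Cn^{3p/2}\,dh.\tag{2.7}$$
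Here and below $c$ and $C$ are positive constants that may change from line to line, and 'whp' means with probability tending to one.

## 3. Counting ties

In this section $w(u)=\exp\{u^2/(2s^2)\}$ for a fixed $s>0$, with $L$ and $\kappa$ defined accordingly. We use $s=\sigma_0$ everywhere except in 4B. Put
$$dV=\prod_lw(u_l)\,d\nu,\qquad A(t)=n^{3/2}L(t)+w(t).$$
Fix $t_1\ge\max(t_0,1)+1$ with $L(t_1)>0$. If $f$ has bounded support, take $t_1$ beyond it.

*3A. Moment bounds.* For $|u|\ge t_1$, integrate $f^2w$ over the interval of length $1/|u|$ just inside $u$, on which $f\ge f(u)$. Since $f$ is also bounded, this gives
$$\sup_{|u|\le t}f(u)^2w(u)\le CtL(t),\qquad t\ge t_1.\tag{3.1}$$
Hence $L'\le CtL$. So $L$, $w$ and $A$ change by a factor $1+O(tr)$ when $t$ increases by $r=O(1/t)$. For $m\ge2$ and shifts $\zeta_i=O(1/t)$, Hölder's inequality and (3.1) give
$$\int_{|u|\le t}w(u)^{m-1}\prod_{i=1}^mf(u+\zeta_i)\,du\le CL(t)\{tL(t)w(t)\}^{(m-2)/2}\le C\,\frac{A(t)^{m-1}}{n^{(m+1)/2}}\Bigl(\frac t{\sqrt n}\Bigr)^{(m-2)/2}.\tag{3.2}$$
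Next, $\log(L+wT)$ has derivative $(t/s^2)\kappa/(1+\kappa)$. Therefore
$$\kappa(t)\to0\quad\text{implies}\quad T(t)\le w(t)^{-1+o(1)}.\tag{3.3}$$

**Lemma 1.** *Let $t_1\le t'\le t$, $R\ge1$ and $tR\le\sqrt n$. Consider the configurations with $|h|\le R$ and all $|u_l|\le t$.*

*(i) Their expected $V$-mass is at most $CR^pA(t)^p$.*

*(ii) For those with $k<p$ or some $|u_l|\le t'$, it is at most $CR^pA(t)^{p-1}A(t')$.*

*(iii) For those that are not matchings, it is at most $CR^pA(t)^p\{a/n^2+(t/\sqrt n)^{1/2}\}$.*

**Proof.** Insert (3.2) in (2.6) and sum over $\tau$. A block of size $m$ contributes at most $CA(t)^{m-1}(t/\sqrt n)^{(m-2)/2}$, with $t'$ in place of $t$ if its level is so restricted. A missing tie contributes $a/\sqrt n\le C(a/n^2)A(t')$. $\square$

**Lemma 2.** *For $t\ge t_1$ and $r>0$, the probability that some configuration with $|\beta|\le r$ has a level with $|u_l|>t+3r$ is at most $2n^2rT(t)$.*

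**Proof.** Such a tie needs a pair with $|\xi_i|>t+2r$ and $|\xi_j-\xi_i|\le2r$. By monotonicity, a given pair does this with probability at most $4rT(t)$. $\square$

*3B. A law of large numbers.* Let $H$ be the law of $x_2-x_1$. Let $\chi_p$ be the probability that $p$ independent draws from $H$ are linearly independent. It is positive because $M$ is nonsingular.

**Lemma 3.** *Let $t_1\le t_n=o(\sqrt n)$ and $N_n=\frac12n^{3/2}L(t_n)$, and suppose $w(t_n)=o(N_n)$. For continuous $g$ with compact support,*
$$N_n^{-p}\int g(h)\,I\{\text{all }|u_l|\le t_n\}\,dV\to_p\frac{\chi_p}{p!}\int g(h)\,dh.$$
*The same holds with the integral restricted to matchings.*

**Proof.** By Lemma 1(iii) only matchings count. Let $g$ vanish for $|h|>R$, and put $r=R/\sqrt n$. Uniformly in $|\zeta_1|,|\zeta_2|\le r$,
$$\int_{|u|\le t_n}w(u)f(u+\zeta_1)f(u+\zeta_2)\,du=\{1+o(1)\}L(t_n).$$
On $|u|\le t_1$ this follows from continuity of translations in $L^2$. In the tails the product lies between $f(u+r)^2$ and $f(u-r)^2$, and by (3.1) such a shift changes the integral by $O(t_nr)L(t_n)$. There are asymptotically $(n^2/2)^p/p!$ matchings, so (2.6) gives the asserted limit for the mean.

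By the same computation, the matchings with $0<|\det D_\tau|\le\eta$ have a normalised mean contribution that is uniformly small when $\eta$ is small. It remains to show that the sum over the other matchings has variance $o(N_n^{2p})$. Each of its terms is bounded by a constant times
$$\prod_{(i,j)\in\tau}w(\xi_i)\,I\{|\xi_i|\le t_n+r,\ |\xi_j-\xi_i|\le2r\}.$$
Terms with disjoint index sets are independent. The union of two matchings is a multigraph with $2p$ edges whose components are paths and cycles, a repeated pair counting as a cycle. The expected product of the two bounds factorises over the components.

In a component with $m$ vertices and $m'$ edges, all the $\xi$'s are within $2mr$ of one another. Summing over its labellings and using (3.2) gives at most
$$CN_n^{m-1}(t_n/\sqrt n)^{(m-2)/2}\,w(t_n)^{m'-m+1}.$$
This is $O(N_n)$ for a single edge, and $o(N_n^{m'})$ for a longer path or a cycle. Overlapping matchings have at least one component of the latter kind. $\square$

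*3C. Localisation.* Put $m_n=\max_i|\xi_i|$.

**Lemma 4.** *Suppose $\sigma_0<\infty$.*

*(i) For a suitable constant $K$, the set $|h|>K(m_n+\sqrt{\log n})$ has $W\,d\nu$-mass $o_p(1)$, while the total mass tends to infinity in probability. In particular the posterior is consistent.*

*(ii) Suppose also that $T(t)\le\exp(-t^\eta)$ for some $\eta>0$ and all large $t$. Then the bound in (i) is whp below a fixed power $\ell_n$ of $\log n$. Uniformly over configurations with $|h|\le\ell_n$, and with $s=\sigma_0$,*
$$W\,d\nu=\{1+o_p(1)\}(2\pi\sigma_0^2)^{(k-p)/2}\exp\{-|h-\hat h|_M^2/(2\sigma_0^2)\}\,dV.\tag{3.4}$$

**Proof.** We have $\hat h=O_p(1)$, $s_n\to_p\sigma_0$, $m_n=o_p(\sqrt n)$ and $|u_l-\bar e|\le2m_n+2|h|/\sqrt n$. For $K$ large, (2.5) gives $S_\tau\ge S_0+c|h|^2$ on the set in (i), whp. There $W\le C(1+c|h|^2/n)^{-(n-p-1)/2}$. By (2.7), the integral of this bound over $|h|>K\sqrt{\log n}$ has expectation tending to zero when $K$ is large. Lemma 3 with $t_n=t_1$ shows that the matchings with $|h|\le1$ have $\nu$-mass at least $cn^{3p/2}$ whp. On them $W\ge e^{-O_p(1)}$. This proves (i).

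For (ii), $f(\pm t)^2\le T(t-1)$ for large $t$. So all moments are finite, and $m_n$ is whp bounded by a power of $\log n$. On $|h|\le\ell_n$ the quantities $s_n^2-\sigma_0^2$, $M_n-M$ and $\bar e$ are $O_p(n^{-1/2})$. Insert (2.5) in (2.4) and expand the logarithm. $\square$

*3D. A Poisson limit.*

**Lemma 5.** *Let $t_n\to\infty$ and $0<\delta_n=o(t_n)$, and suppose that*
$$\tfrac12n^2\delta_nT(t_n+\zeta\delta_n)\to\Psi\in(0,\infty)\quad\text{for every real }\zeta.\tag{3.5}$$
*Then the points $(x_j-x_i,(\xi_j-\xi_i)/\delta_n)$, over pairs $i<j$ with $|\xi_i|>t_n$, converge in distribution to a Poisson process with intensity $\Psi\,H\otimes\mathrm{Leb}$. The pairs falling in any fixed bounded set are whp disjoint.*

*If (3.5) holds for several thresholds, the pairs between successive thresholds give independent Poisson limits. If $\sigma_0<\infty$, the convergence is joint with $\hat h\to_dN(0,\sigma_0^2M^{-1})$, and this limit is independent of the others.*

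**Proof.** Restrict the second coordinate to $[-K,K]$. The integral $\int_{|u|>t_n}f(u)f(u+\zeta\delta_n)\,du$ lies between $T(t_n+K\delta_n)$ and $T(t_n-K\delta_n)$, so the mean measures converge.

Let $t'=t_n-4K\delta_n$ and $\bar f=\sup_{|u|\ge t'}f(u)$. Monotonicity and (3.5) give
$$\delta_n\bar f^2\le T(t'-\delta_n)-T(t')=o(n^{-2}\delta_n^{-1}),$$
so $n\delta_n\bar f\to0$. The expected number of couples of overlapping pairs is therefore at most $Cn^3\delta_n^2\bar f\,T(t')\to0$. The corresponding sum of products of probabilities is $O(1/n)$, and disjoint pairs are independent. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the total variation distance between any count and the Poisson law with the same mean is at most a constant times the sum of these two quantities. This gives convergence of the point processes. For several thresholds, include the band of $|\xi_i|$ as a mark.

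Finally, $\hat h=M^{-1}n^{-1/2}\sum x_i\xi_i+o_p(1)$. The points depend only on the observations with $|\xi_i|>t'$, which contribute $o_p(1)$ to $\hat h$. Given these, the remaining terms are i.i.d. with mean zero, and they obey the same central limit theorem. $\square$

## 4. Large-sample theory: When Bayes and bootstrap agree

**Theorem 2.** *Assume (F) and $\sigma_0<\infty$. The posterior law of $\sqrt n(\beta-\hat\beta)$ converges weakly to $N(0,\sigma_0^2M^{-1})$, in probability, if and only if $\kappa(t)\to0$ as $t\to\infty$. In that case the matchings have posterior probability tending to one, so the convergence never holds in total variation.*

The condition holds if $\int f^2w<\infty$, that is, if $f$ has finite chi-square divergence from $N(0,\sigma_0^2)$. By (3.3) it requires $f(u)\le\exp\{-(1-o(1))u^2/(4\sigma_0^2)\}$.

*4A. Proof of sufficiency.* By (3.3), Lemma 4(ii) applies. Define $t^*(z)=\inf\{t\ge t_1:T(t)\le1/z\}$, which is $O(\sqrt{\log z})$. For large $z$ and all $R\ge1$,
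$$L(t^*(Rz))\le R\,L(t^*(z)),\qquad w(t^*(z))=o\{zL(t^*(z))\}.\tag{4.1}$$
This is trivial if $f$ has bounded support. Otherwise $T(t^*(z))=1/z$, and (4.1) follows from $d\log L=-\kappa\,d\log T$ and $w=\kappa L/T$.

Choose $z_n\le n^2$ with $z_n/n^{3/2}\to\infty$ so slowly that $t_n=t^*(z_n)$ satisfies $w(t_n)=o(N_n)$, where $N_n=\frac12n^{3/2}L(t_n)$. For $R=1,2,4,\ldots$ up to $2\ell_n$, put $t_{n,R}=t^*(R^2z_n)+3R/\sqrt n$. By Lemma 2, outside an event of probability at most $C\sum_Rn^{3/2}/(Rz_n)\to0$, all configurations with $|h|\le R$ have $|u_l|\le t_{n,R}$, for every such $R$.

By (4.1), $A(t_{n,R})\le CR^4N_n$. So Lemma 1(i) bounds the expected $V$-mass of these configurations by $CR^{5p}N_n^p$. On the shell $R/2<|h|\le R$ the Gaussian factor in (3.4) is at most $e^{-cR^2}$, once $R$ is large compared with $|\hat h|=O_p(1)$. Thus the region $|h|>R_0$ contributes an arbitrarily small multiple of $N_n^p$, with probability arbitrarily close to one, when $R_0$ is large.

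On $|h|\le R_0$, Lemma 2 shows that whp no level exceeds $t_n+3R_0/\sqrt n$ in absolute value. Lemma 3 with this threshold shows that $V/N_n^p$ converges vaguely in probability to $\chi_p/p!$ times Lebesgue measure, with only matchings contributing. Since $\hat h$ is tight, (3.4) now gives the normal limit, together with
$$\int W\,d\nu=\{1+o_p(1)\}\,N_n^p\,\frac{\chi_p}{p!}\,(2\pi\sigma_0^2)^{p/2}(\det M)^{-1/2}.\qquad\square\tag{4.2}$$

*4B. Proof of necessity.* Suppose $\kappa$ does not tend to zero. We find sample sizes at which a few hyperplanes carry a fixed share of the posterior.

If $\kappa$, computed with $s=2\sigma_0$, also fails to tend to zero, use $s=2\sigma_0$. Otherwise use $s=\sigma_0$; in this case $T(t)\le e^{-ct^2}$ for large $t$, by (3.3) applied with $2\sigma_0$. Either way there are $t^{(j)}\to\infty$ with $\kappa(t^{(j)})\ge c$. By monotonicity of $T$ and $L$, the same bound holds, with a smaller $c$, on $I_j=[t^{(j)}-1/t^{(j)},t^{(j)}]$.

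Finite variance and monotone tails give $f(u)=o(|u|^{-3})$. Hence $U=T^{1/3}$ satisfies $U(t)=o(t^{-5/3})$. The measure $-dU$ on $[t^{(j)}-2/t^{(j)},\infty)$ therefore has mass $o(|I_j|)$. By the Hardy–Littlewood maximal inequality we can pick $t\in I_j$ such that
$$|U(t+r)-U(t)|\le o(1)|r|\quad\text{for all }|r|\le1/t^{(j)}.$$
Let $n$ be the integer nearest to $U(t)^{-2}$. Along this sequence, $t/\sqrt n\to0$ and $n^{3/2}T(t+\zeta/\sqrt n)\to1$ for every $\zeta$. So (3.5) holds with $\delta_n=n^{-1/2}$. Also $A(t)\le Cw(t)$, because $\kappa(t)\ge c$.

Put $g_n(v)=(1-v/S_0)^{-n/2}$. Since $m_n=o_p(\sqrt n)$, (2.4) and (2.5) give
$$W=g_n\Bigl(\sum_lu_l^2\Bigr)e^{O_p(1)}\quad\text{uniformly on }|h|\le1.$$
Let $t_+=t+n^{-1/2}$. The logarithmic derivative of $g_n$ is at least $1/(2s_n^2)$. Hence whp
$$g_n(v)\le C\,g_n(pt_+^2)\exp\{(v-pt_+^2)/(2s^2)\},\qquad 0\le v\le pt_+^2.$$
For $s=2\sigma_0$ this holds because $s_n<s$ whp. For $s=\sigma_0$ it holds because $t^2=O(\log n)$ and $s_n^2-\sigma_0^2=O_p(n^{-1/2})$.

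Call a pair $i<j$ *high* if $|\xi_i|>t$. Configurations with $|h|\le1$ and no high tie have $|u_l|\le t_+$. By Lemma 1(i) and the last display, their total $W\,d\nu$-mass is $O_p(g_n(pt_+^2))$.

On the other hand, Lemma 5 shows that with probability bounded away from zero there is an admissible matching of $p$ high pairs with $|h|<1$. Its levels are at least $t-n^{-1/2}$ in absolute value, and $|\det D_\tau|\le2^p$. Its mass is therefore at least $g_n(pt_+^2)e^{-O_p(1)}$. Lemma 5 also shows that only $O_p(1)$ high pairs can be tied within $|h|\le1$.

If the posterior had the normal limit, the mass of $|h|\le1$ would be bounded away from zero in probability. Then, with probability bounded away from zero, one hyperplane $(x_j-x_i)'\beta=y_j-y_i$ would have posterior mass bounded away from zero. But under weak convergence to a nonsingular normal law, the largest mass of a hyperplane tends to zero. This is a contradiction. $\square$

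*4C. The bootstrap.* Let $G=F((\cdot-\mu)/\sigma)$ be the distribution of $Y-x'\beta$, with true value $G_0$. Let $\hat G_n$ be the empirical distribution function of the $y_i-x_i'\hat\beta$. Hjort's bootstrap draws $(\mu,\beta,\sigma)$ from (1.2). It then replaces $G$ by the empirical distribution of $n+a$ draws from $\{aN(\mu,\sigma^2)+\sum\delta(e_i)\}/(a+n)$.

**Corollary 1.** *Assume (F), with $\sigma_0<\infty$, $f$ uniformly continuous and $a$ a fixed integer. The sampling law of $\sqrt n(\hat\beta-\beta_0,\hat G_n-G_0)$ tends to that of $(Z,W_0(G_0(\cdot)))$, where $Z\sim N(0,\sigma_0^2M^{-1})$ and $W_0$ is an independent Brownian bridge. The bootstrap law of $\sqrt n(\beta-\hat\beta,G-\hat G_n)$ has the same limit, in probability. The exact posterior has this limit if and only if $\kappa(t)\to0$.*

**Proof.** Given the parameters, $G$ has posterior $\mathrm{Dir}(aN(\mu,\sigma^2)+\sum\delta(e_i))$. In both schemes $G$ is therefore uniformly within $O_p(1/n)$ of a weighted empirical distribution of the $e_i$. The weights are independent of $\beta$, and are flat Dirichlet or multinomial respectively.

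The half-spaces $\{\xi-x'\beta\le t\}$ form a Donsker class. So the two weighted empirical processes have, conditionally, the same Gaussian limit as the ordinary one (Præstgaard and Wellner, 1993). Since $\mathrm Ex=0$ and $f$ is uniformly continuous,
$$\sup_t|\Pr(\xi-x'\beta\le t)-\Pr(\xi\le t)|=o(|\beta|).$$
With asymptotic equicontinuity, this lets us replace any $\beta=O_p(n^{-1/2})$ by zero in all three processes, at a cost $o_p(1)$. Independence in the sampling limit follows from $\mathrm Ex=0$. The law of $\beta$ under (1.2) is multivariate $t$, with the stated normal limit. Theorem 2 gives the last claim. $\square$

*4D. Bayes factors.* Compare (1.1) with the model that omits the last covariate. Keep the common factor $d\mu\,d\sigma/\sigma$. In each model give $\beta$ a bounded continuous prior density, positive at the true value. Let $B_n$ be the Bayes factor in favour of the larger model, and $B_n^0$ its normal-theory counterpart.

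**Corollary 2.** *Assume (F), $\sigma_0<\infty$ and $\kappa(t)\to0$, and let the last coefficient of $\beta_0$ be zero. Then, with $\chi_0=1$,*
$$\frac{B_n}{B_n^0}=\{1+o_p(1)\}\,\frac{\chi_p}{p\,\chi_{p-1}}\,\frac{n^2}{2a}\,J_n,\qquad J_n\to\sqrt{2\pi}\,\sigma_0\int f^2w\,du\in[1,\infty].$$

**Proof.** Put $J_n=\sqrt{2\pi}\,\sigma_0L(t_n)$, with $t_n$ as in 4A. It is the same for both models. Restore in (4.2) the constants removed from (2.3). The ratio of the Dirichlet marginal likelihood to the normal one is then
$$\{1+o_p(1)\}\,\frac{a^n}{a(a+1)\cdots(a+n-1)}\,\frac{\chi_p}{p!}\Bigl(\frac{n^2J_n}{2a}\Bigr)^p.$$
Divide by the same expression for $p-1$. The lower bound on the limit of $J_n$ is the Cauchy–Schwarz inequality. $\square$

The normal-theory factor $B_n^0$ has exact order $n^{-1/2}$ in probability. With fixed $a$ and normal errors, $B_n$ therefore has exact order $n^{3/2}$. The useless covariate is selected because it allows one more tie.

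## 5. Beyond the boundary

We now assume one of the following tail conditions, for some $\lambda>0$.

**(W)** $\{f(t)^2+f(-t)^2\}/T(t)\sim\lambda t^{\rho-1}$, with $0<\rho\le2$. Put $\gamma=\lambda\sigma_0^2$ if $\rho=2$, and $\gamma=0$ if $\rho<2$.

**(P)** $T(t)\sim\lambda t^{-2\alpha-1}$, with $\alpha>1$. Put $\gamma=0$. The variance may be infinite.

Under (W), $(wT)'/L'\to1/\gamma-1$. For $\gamma\ge1$ this gives $\kappa\to0$, by l'Hôpital's argument if $L$ is unbounded and directly otherwise, so Theorem 2 applies. For $\gamma<1$ it gives $L\le CwT$ for large $t$. Define $\delta_n=(c_n/n)^{1/2}$, where
$$\begin{aligned}
c_n&=\lambda^{-1}\{3\rho\log n/(2\lambda)\}^{2/\rho-1},&\Psi(v)&=e^{-v},\ v\in\mathbb R,&&\text{under (W)},\\
c_n&=(\lambda n^{3/2}/2)^{1/\alpha},&\Psi(v)&=(2v)^{-\alpha-1/2},\ v>0,&&\text{under (P)}.
\end{aligned}\tag{5.1}$$

*5A. The limit.* Take a Poisson process of points $(d,\zeta,v)$ with intensity $H\otimes\mathrm{Leb}\otimes(-d\Psi)$. Regard a point with $d\ne0$ as the hyperplane $\{z:d'z=\zeta\}$ with mark $v$. A set $I$ of $p$ hyperplanes whose normals form a nonsingular matrix $D_I$ meets in a *vertex* $z_I$. Its *energy* is
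$$E_I=\sum_{l\in I}v_l-\tfrac12z_I'Mz_I.$$
Let $z^*$ be the vertex of greatest energy. Under (W) with $0<\gamma<1$, define the random probability measure
$$P_\gamma=\text{const.}\sum_I\frac{\exp(E_I/\gamma)}{|\det D_I|}\,\delta(z_I).\tag{5.2}$$

**Theorem 3.** *Assume (F), and either (P) or (W) with $\gamma<1$. The objects just described are almost surely well defined.*

*(i) If $0<\gamma<1$, the posterior law of $(\beta-\hat\beta)/\delta_n$ converges in distribution, as a random probability measure, to $P_\gamma$. The convergence is joint with that of $\sqrt n(\hat\beta-\beta_0)$, and the two limits are independent.*

*(ii) If $\gamma=0$, there is a data-dependent point $\tilde\beta$, the fit of a matching, such that*
$$\Pr(\beta=\tilde\beta\mid\mathrm{data})\to_p1,\qquad(\tilde\beta-\beta_0)/\delta_n\to_dz^*.$$
*Each coordinate of $z^*$ is almost surely nonzero.*

In case (ii), every equal-tailed credible interval of fixed level for a coefficient is whp a single point, and its coverage tends to zero. Under (P), $\delta_n$ is a constant times $n^{3/(4\alpha)-1/2}$. The posterior is then inconsistent exactly when $\alpha\le3/2$, and it escapes to infinity when $\alpha<3/2$.

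*5B. Existence of the limit.* We use the Mecke formula (Last and Penrose, 2018, Chapter 4). It computes expected sums over tuples of Poisson points by integrating against the intensity, the remaining points forming an independent copy of the process. It shows that, almost surely:

- hyperplanes with a common point have linearly independent normals;
- distinct vertices have distinct energies;
- no vertex lies in a coordinate hyperplane.

Some hyperplane meeting $\{|z|\le R\}$ has mark above $KR$ with probability at most $CR\Psi(KR)$. The sum over dyadic $R\ge1$ tends to zero as $K\to\infty$. So, almost surely, there is a $K$ for which these marks are at most $KR$ for all dyadic $R$.

Under (W), let $0<\gamma<1$. The expected sum of $|\det D_I|^{-1}\exp(\sum v_l/\gamma)$, over vertices with $|z_I|\le R$ and marks at most $KR$, is at most $CR^pe^{pKR/\gamma}$. The Gaussian factor then makes the sum in (5.2) finite. Taking $\gamma=\frac12$ and using $|\det D_I|\le2^p$, we see that only finitely many vertices have energy above any given level. So $z^*$ exists.

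Under (P), define for every $z$
$$E(z)=\sum_{l:\,d_l'z=\zeta_l}v_l-\tfrac12z'Mz.$$
On bounded sets this is within $p\eta$ of the finite sum over marks above $\eta$, for each $\eta>0$, so it is upper semicontinuous. It tends to $-\infty$ at infinity, and hence attains its maximum.

The maximiser must be a vertex. Take any fewer than $p$ hyperplanes of the process with independent normals. Let $z_0$ minimise $z'Mz$ on their intersection, and choose a line through $z_0$ in that intersection. Within distance $r$ of $z_0$ on this line, $\frac12z'Mz$ increases by at most $Cr^2$. The number of other hyperplanes crossing this segment with mark above $Cr^2$ is Poisson, with mean at least $cr^{-2\alpha}$. This mean tends to infinity as $r\to0$, so almost surely such a crossing exists, and it gives a larger energy. Thus $z^*$ is the unique maximiser of $E$. The case of no hyperplanes shows that $E(z^*)>0$.

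*5C. Proof under (W).* Write $z=\beta/\delta_n$, $\hat z=\hat\beta/\delta_n$ and $\theta_n=c_n/\sigma_0^2$. Thus $\theta_n=1/\gamma>1$ if $\gamma>0$, and $\theta_n\to\infty$ if $\gamma=0$.

Define $t_n$ by $n^2\delta_nT(t_n)=2$. Then $t_n^\rho\sim3\rho\log n/(2\lambda)$ and $c_n\sim t_n^{2-\rho}/\lambda$. Give a level $u$ the mark $v=(u^2-t_n^2)/(2c_n)$, and let $t_n(v)=(t_n^2+2c_nv)^{1/2}$. Integrating (W) shows that (3.5) holds at the threshold $t_n(v)$, with limit $e^{-v}$. By Lemma 5 the marked pairs converge to the process of 5A. Integrating (W) also gives, for $v\ge0$ and all large $n$,
$$T(t_n(v))/T(t_n)\le\exp[-c\{t_n(v)^\rho-t_n^\rho\}]\le C\exp(-cv^{\rho/2}).\tag{5.3}$$
The last step uses that $X\{(1+cv/X)^{\rho/2}-1\}$ is nondecreasing in $X=t_n^\rho$.

Lemma 4(ii) applies. By (3.4), an admissible matching has mass
$$\{1+o_p(1)\}\,\frac{w(t_n)^p}{|\det D_\tau|}\exp\Bigl[\theta_n\Bigl\{\sum_lv_l-\tfrac12|z-\hat z|_M^2\Bigr\}\Bigr].\tag{5.4}$$
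Since $L\le CwT$ and $n^{3/2}T(t_n)=O(1)$, we have
$$A(t_n(v))\le Cw(t_n)e^{\theta_nv}\quad(v\ge0),\qquad A(t_n(-J))\le Cw(t_n)e^{-(\theta_n-1)J}.\tag{5.5}$$
The second bound holds for each fixed $J>0$ and all large $n$, with $C$ independent of $J$.

Consider dyadic $R\ge1$ with $R\sqrt{c_n}\le2\ell_n$. By Lemma 2 and (5.3), all configurations with $|z|\le R$ have $|u_l|\le t_n(KR)+3R\delta_n$, for every such $R$, outside an event of probability at most $C\sum_RR\exp\{-c(KR)^{\rho/2}\}$. Fix $K$ so that this is small. By Lemma 1(i) and (5.5), the expected $V$-mass of these configurations is at most
$$C(R\sqrt{c_n})^p\,w(t_n)^pe^{p\theta_nKR}.$$
On the shell $R/2<|z|\le R$, the Gaussian factor is at most $e^{-c\theta_nR^2}$ once $R$ is large compared with $|\hat z|=O_p(1)$.

Within $|z|\le R_0$, consider the configurations with $k<p$ or with some mark at most $-J$. By Lemma 1(ii) and (5.5), their expected $V$-mass obeys the last bound with $R=R_0$ and an extra factor $e^{-(\theta_n-1)J}$.

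Now $\theta_n-1\ge c\theta_n$ and $c_n^{p/2}\le Ce^{\theta_n}$. Given any $b$, we can therefore choose first $R_0$ and then $J$ so large that the outer shells and these inner configurations together have mass at most $w(t_n)^pe^{-b\theta_n}$, with probability as close to one as we wish.

What remains has $k=p$, $|z|\le R_0$ and all marks above $-J$. By Lemma 5 it consists whp of matchings, $O_p(1)$ in number. Their positions, determinants and marks converge jointly to those of the corresponding Poisson vertices. Nearly singular matrices cause no difficulty: a limiting tuple with dependent normals almost surely has no common point, so the approximating fits leave the ball. By (5.4), the retained mass is at least $w(t_n)^pe^{-O_p(\theta_n)}$, uniformly for large $R_0$ and $J$. The discarded mass is negligible in comparison when $b$ is large.

If $\gamma=0$, then $\hat z\to_p0$ and $\theta_n\to\infty$. By (5.4), the matching corresponding to $z^*$ takes all the mass, which is (ii).

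If $\gamma>0$, then $\hat z$ has a normal limit $Z$ independent of the hyperplanes. Letting $R_0$ and $J$ grow, the posterior of $z$ converges to (5.2) with $z_I'Mz_I$ replaced by $|z_I-Z|_M^2$. Translation by $Z$ maps $\zeta$ to $\zeta-d'Z$ and preserves the law of the process. So the posterior of $z-\hat z$ has the limit $P_\gamma$, independently of $Z$. This is (i). $\square$

*5D. Proof under (P).* Again write $z=\beta/\delta_n$. Put $t_n=\sqrt{c_n}$ and give a level $u$ the mark $u^2/(2c_n)$. Condition (3.5) holds at the thresholds $t_n\sqrt{2v}$, with limit $\Psi(v)$. So the marked pairs converge to the process of 5A.

Monotonicity gives $f(u)=O(|u|^{-\alpha-1})$. For any $1<\alpha'<\min(\alpha,2)$, the Marcinkiewicz–Zygmund law then gives $\hat\beta=o_p(n^{1/\alpha'-1})$ and $S_0=o_p(n^{2/\alpha'})$. Taking $\alpha'$ close to $\min(\alpha,2)$, we get for some $0<\epsilon<1$
$$\hat\beta/\delta_n\to_p0,\qquad n^{1-\epsilon}c_n/S_0\to_p\infty.\tag{5.6}$$

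By Lemma 2, all configurations with $|z|\le R$ have $|u_l|\le K\sqrt R\,t_n+3R\delta_n$, for every dyadic $R\ge1$, outside an event of probability at most $CK^{-2\alpha-1}\sum_RR^{1/2-\alpha}$. Fix $K$ so that this is small. The terms subtracted in (2.5) are then whp at most $Cc_n(K^2R+R^2/n)$. Hence, for $R_0$ large,
$$S_\tau\ge S_0+c\,c_n|z|^2\quad\text{whenever }|z|>R_0.\tag{5.7}$$
Uniformly on $|z|\le R_0$, (2.5) and (5.6) give
$$\frac{S_0-S_\tau}{2c_n}=\sum_lv_l-\tfrac12z'Mz+o_p(1).\tag{5.8}$$

Pass to a representation in which the marked points converge almost surely, and take $R_0$ so large that $|z^*|<R_0$ with probability close to one. Let $\tau^*$ be the matching that corresponds to $z^*$, and $S^*$ its sum of squares. The right side of (5.8) for $\tau^*$ tends to $E(z^*)>0$.

Take any sequence of other configurations with $|z|\le R_0$. Pass to a subsequence along which their positions converge to some $z$, and each tie either corresponds to a fixed Poisson point or has mark tending to zero. The Poisson points so obtained are hyperplanes through $z$. If $z\ne z^*$, the limit of (5.8) is at most $E(z)<E(z^*)$. If $z=z^*$, at least one of the $p$ hyperplanes through $z^*$ is unused, and the limit is again below $E(z^*)$.

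This gives a uniform gap. With (5.7), it shows that for small $\eta>0$, with probability as close to one as we wish, $S^*\le S_0$ and
$$S_\tau\ge S^*+\eta c_n(1+|z|^2)\quad\text{for every configuration other than }\tau^*.$$
By (2.4), $W$ is of the order $(n/S_\tau)^{(p-k)/2}(S_\tau/S_0)^{-(n-p-1)/2}$. Also $\tau^*$ has $\nu$-mass at least $2^{-p}$. Using (5.6), the mass of all other configurations, divided by that of $\tau^*$, is at most
$$Cn^{p/2}\int\{1+n^{\epsilon-1}(1+|z|^2)\}^{-(n-p-1)/2}\,d\nu.\tag{5.9}$$
By (2.7), the expectation of (5.9) is at most a power of $n$ times $\exp(-cn^\epsilon)$. This proves (ii) and completes the proof of Theorem 3. $\square$

## 6. Some explicit calculations

Let $p=1$, which includes the two-sample shift problem. The hyperplanes are now points $z=\zeta/d$.

*6A. A Pitman–Yor limit.* Before normalisation, the atoms of (5.2) that have mass above $m$ and lie in $dz$ have intensity
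$$\mathrm E|d|^{1-\gamma}\;m^{-\gamma}\exp(-\tfrac12Mz^2)\,dz.$$
So $P_\gamma$ is a normalised $\gamma$-stable random measure. Its weights have the Poisson–Dirichlet law $\mathrm{PD}(\gamma,0)$ of Pitman and Yor (1997). On the scale $\sqrt n(\beta-\hat\beta)$, its atoms are drawn from $N(0,\sigma_0^2/(\gamma M))$.

Let $U$ be the limit of the posterior distribution function evaluated at $\beta_0$. Calibration at all levels would require $U$ to be uniform. A set with base probability $u$ has $P_\gamma$-mass with mean $u$ and second moment $(1-\gamma)u+\gamma u^2$. Here $u=\Phi(\sqrt\gamma Z)$, with $Z$ standard normal and independent of $P_\gamma$. Hence
$$\operatorname{Var}U=\frac{1-\gamma}4+\frac\gamma{2\pi}\arcsin\frac\gamma{1+\gamma}.$$
This decreases strictly from $\frac14$ to $\frac1{12}$ as $\gamma$ goes from 0 to 1, so the posterior is miscalibrated throughout this range. Normal errors have $\gamma=2$. The contaminated normal $0.9\,N(0,1)+0.1\,N(0,9)$ has $\sigma_0^2=1.8$, $\lambda=2/9$ and $\gamma=0.4$.

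*6B. Exponential and power tails.* Under (W), the positions and energies of the vertices have intensity proportional to $e^{-Mz^2/2}e^{-E}\,dz\,dE$. Hence $z^*\sim N(0,1/M)$. Laplace, logistic and extreme value errors of unit scale have $\rho=1$ and $\lambda=2$. For all three,
$$\sqrt{n/\log n}\,(\tilde\beta-\beta_0)\to_dN\{0,3/(8M)\}.$$
The posterior median, which equals $\tilde\beta$ whp, thus has efficiency zero relative to least squares. Student errors with three degrees of freedom give the rate $n^{-1/4}$, against $n^{-1/2}$ for least squares.

## 7. Further results and remarks

*7A. Proper priors.* Suppose the prior density is $q(\mu,\beta,\sigma)/\sigma$, with $q$ bounded and continuous. The new posterior is the reference posterior reweighted by $q$. Given a configuration, the reference posterior has $\sigma^2\sim S_\tau/\chi^2_{n-k-1}$, and $\mu$ is then normal around the average of the $e_B$, with variance $\sigma^2/(n-k)$.

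If $\sigma_0<\infty$, Lemma 4(i) and (2.5) show that the reference posterior concentrates at $(\mu_0,\beta_0,\sigma_0)$. If $q$ is positive there, the two posteriors merge in total variation, and Theorems 2 and 3 carry over.

Under (P) with infinite variance, Theorem 3 carries over whenever $q\ge c(1+|\mu|+|\beta|+\sigma+1/\sigma)^{-C}$. Indeed $S^*\le S_0$ is whp bounded by a power of $n$. Also $S^*\ge cn$ whp, as one sees by keeping only the observations with $|\xi_i|\le t_1$. Reweighting therefore costs $\tau^*$ at most a power of $n$, which (5.9) absorbs. The inconsistency is thus not caused by the improper prior.

*7B. Pitman–Yor priors.* Give $F$ a Pitman–Yor prior with centre $\Phi$, fixed discount $0<d<1$ and fixed strength. The probability of a pattern with $k\le p$ ties is then proportional to $\{1+o(1)\}(dn)^{-k}$ times a bounded positive factor, and that factor is the same for all matchings. This is the situation already treated, with $a$ of order $n$. Theorems 2 and 3 hold unchanged.

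*7C. What remains of the original scheme.* Formula (1.2) is the exact posterior conditional on there being no ties among the errors. Under (F) with finite variance this event has mass $O_p((a/\sqrt n)^p)$, against a total of order at least $n^{3p/2}$, so its posterior probability tends to zero. Yet by Corollary 1 the bootstrap built on (1.2) is first-order correct whether or not $\kappa\to0$. When the bootstrap and the exact posterior disagree, the bootstrap is the one with correct frequentist behaviour.

*7D. What is not covered.* Theorem 2 needs no regularity of the tails beyond monotonicity, but the limits in Theorem 3 are derived only under (W) or (P). We have not treated censoring, a growing number of covariates, or non-normal centres. The argument for (2.2) applies to any centre with a positive density $g$, and suggests that $\int f^2/g$ plays the corresponding role there. Dirichlet mixtures of densities produce no exact ties, and our results say nothing against them.
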